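# How Closely Network Flows Approach Least Squares: Exact Ratios on Strongly Connected Balanced Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Anderson and Helmke showed that, on a complete graph with equal weights, the "projection consensus" flow drives the average of the node states to the least squares solution of an inconsistent equation $z=Hy$. We ask how much is lost on other graphs, for this flow and for the "consensus + projection" flow. The loss is the ratio of the asymptotic least squares cost of the average to the optimal cost. We take its worst case over all $z$ and all $N\times m$ matrices $H$ with unit rows and rank $m$, where $2\le m<N$.

We determine this ratio for every fixed, strongly connected, balanced digraph. For an undirected graph with extreme nonzero Laplacian eigenvalues $a$ and $b$, it equals $1+\gamma$, where
$$\gamma=\frac{(b-a)^2}{4ab(1+Ka)(1+Kb)}.$$
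Here $K$ is the consensus gain, and $K=0$ stands for the "projection consensus" flow. Under arbitrary switching among connected undirected graphs with nonzero eigenvalues in $[a,b]$, the ratio is at most $(1+\gamma)^{m-1}$. Networks of $2^m$ nodes come arbitrarily close to this value, even with long dwell times. Averaging over time restores the bound $1+\gamma$.

## 1 Introduction

A network can solve a linear equation $z=Hy$ even though each node knows only one row of it. The nodes combine local averaging with projections onto their own hyperplanes. This approach grew out of constrained consensus [1, 2] and has been developed in discrete time [3] and in continuous time [4, 5]. When the equation is solvable and the graph is suitably connected, all nodes reach a common solution.

When there is no solution, the nodes keep disagreeing. Shi, Anderson and Helmke [5] obtained two kinds of results for this case. The "consensus + projection" flow comes close to the least squares solution if its gain exceeds a threshold that depends on the data [5, Theorems 6 and 7]. Along the "projection consensus" flow, the average of the node states converges to that solution exactly, provided the graph is complete with equal weights [5, Theorem 8]. The recent monograph [6, Theorems 2.3 and 2.6] states the fixed-graph results under the same restrictions. Other work reaches the exact solution by changing the dynamics, through diminishing step sizes or additional states [7, 8, 9].

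The complete graph theorem raises a question about the unchanged flows. *How good is the network average on other graphs, for the worst possible equation, and does it matter whether the graph switches?* To our knowledge this has not been studied. We prove the following for matrices $H$ with unit rows and full column rank $m\ge2$.

- On every fixed, strongly connected, balanced digraph, we find the worst-case cost ratio of both flows exactly, at every gain. It does not depend on $m$. Among these graphs, only the equally weighted complete graph has ratio one, but sparse expanders come close.

- For graphs that switch within a class of strongly connected balanced digraphs defined by spectral bounds, the worst-case ratio is the $(m-1)$-th power of the worst fixed-graph ratio in the class. The upper bound holds for any number of nodes and needs no dwell time. The matching lower bound uses $2^m$ nodes and isomorphic undirected graphs. The time-averaged cost still obeys the fixed-graph bound.

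The second result is the main one. Its proof orders the singular directions of $H$ from slow to fast, and bounds the error in the fast directions by the error already present in the slow ones.

Section 2 sets up the problem and discusses related work. Sections 3 and 4 treat fixed and switching graphs. Section 5 gives examples and Section 6 concludes. One technical lemma is proved in the Appendix.

### Notation and Terminology

Vector norms are Euclidean and matrix norms are spectral. We write $\mathbf 1\in\mathbb R^N$ for the all-ones vector, $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/N$, and $\circ$ for the entrywise product of matrices. A network state is $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^m$, and its average is $\bar x=\sum_i x_i/N$. An $N\times N$ matrix $M$ acts on network states as $M\otimes I_m$. Differential relations hold for almost every $t$.

## 2 Problem Definition

### 2.1 Linear Equations

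Node $i$ holds the row $h_i^{\mathsf T}$ of $H\in\mathbb R^{N\times m}$ and the entry $z_i$ of $z$. Throughout, $2\le m<N$ and the data are *admissible*, meaning that
$$\|h_i\|=1\ \text{ for all } i,\qquad \operatorname{rank}H=m,\qquad z\notin\operatorname{range}H .$$
Let $U(y)=\|Hy-z\|^2$, with minimizer $y^\star$ and minimum $U^\star>0$. Then $U(y)-U^\star=\|H(y-y^\star)\|^2$.

### 2.2 Network Communication Structures

Node $i$ gives weight $w_{ij}(t)\ge0$ to node $j$, and the weights are measurable in $t$. The Laplacian is defined by $(L(t)u)_i=\sum_jw_{ij}(t)(u_i-u_j)$. A graph is *balanced* if $\mathbf 1^{\mathsf T}L=0$, and *undirected* if $L=L^{\mathsf T}$.

For a balanced graph, $\langle u,Lu\rangle=\frac12\sum_{i,j}w_{ij}(u_i-u_j)^2$. If the graph is also strongly connected, this form is positive definite on $\mathbf 1^\perp$. We then write $L^\dagger$ for the inverse of $L$ on $\mathbf 1^\perp$, extended by $L^\dagger\mathbf 1=0$.

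**Definition 1.** For $0<a\le b$, the class $\mathcal L(a,b)$ consists of the Laplacians of balanced graphs that satisfy
$$\langle Lu-au,\;Lu-bu\rangle\le0\qquad\text{for all }u\perp\mathbf 1. \tag{1}$$

Condition (1) is equivalent to $\|L-\frac{a+b}2\Pi\|\le\frac{b-a}2$. It implies $\langle u,Lu\rangle\ge a\|u\|^2$ on $\mathbf 1^\perp$, and hence strong connectivity. For an undirected graph it says that $a\le\lambda_2(L)$ and $\lambda_N(L)\le b$.

Every finite family of strongly connected balanced digraphs lies in some $\mathcal L(a,b)$. It suffices to choose $a$ with $\langle u,Lu\rangle\ge2a\|u\|^2$ on $\mathbf 1^\perp$, and then $b\ge\|L\|^2/a$, for all $L$ in the family.

### 2.3 Distributed Flows

Let $P_i$ be the projection onto $\mathcal A_i=\{y:h_i^{\mathsf T}y=z_i\}$. The two flows of [5] are the following.

**"Consensus + projection" flow**, with gain $K>0$:
$$\dot x_i=K\sum_jw_{ij}(t)(x_j-x_i)+P_i(x_i)-x_i .$$

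**"Projection consensus" flow**, with $x_i(0)\in\mathcal A_i$:
$$\dot x_i=\sum_jw_{ij}(t)\big(P_i(x_j)-P_i(x_i)\big).$$

We give the second flow the label $K=0$. This is a convention that lets one formula cover both flows. With $Q=\operatorname{diag}(h_ih_i^{\mathsf T})$ and $r=(z_ih_i)_i$, they read
$$\dot x=-KL(t)x-Qx+r\quad(K>0),\qquad\qquad \dot x=-(I-Q)L(t)x\quad(K=0). \tag{2}$$
The state space $\mathcal X_K$ is $\mathbb R^{Nm}$ for $K>0$ and the invariant set $\{x:Qx=r\}$ for $K=0$.

The quantity of interest is $\limsup_{t\to\infty}U(\bar x(t))/U^\star$. It will be expressed through
$$\gamma_K(a,b)=\frac{(b-a)^2}{4ab(1+Ka)(1+Kb)}. \tag{3}$$

### 2.4 Relation with Previous Work

The "consensus + projection" flow is a continuous-time form of decentralized gradient descent with a constant step. The bias of that method on fixed graphs is bounded in [10, 11], with constants that depend on the objective. Formulas and first-order expansions for the bias are given in [12] for strongly convex local costs. Here the local costs have rank-one Hessians, the gain is arbitrary, and the constants depend only on the network, the gain and $m$.

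An exact worst-case bias is known for federated optimization with a central server [13]. Its constant has an algebraic form similar to (3), with curvature bounds in place of Laplacian eigenvalues. No graph or switching is involved there.

Our fixed-graph argument identifies the limit of $\bar x$ as a generalized least squares fit. Comparing such fits with ordinary least squares is classical [14], and so are the operator angles that we use [15, 16]. The new points are that the data drop out of the bound and that it is sharp on every graph considered.

For switching graphs we use the idea of treating the Laplacian as an uncertainty subject to a quadratic constraint, as in [17], together with dissipation inequalities [18]. We use one such inequality for each singular value of $H$ except the largest.

## 3 Fixed Graphs

### 3.1 The Exact Ratio

For a strongly connected balanced digraph and $K\ge0$, put
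$$\Sigma=K\Pi+L^\dagger,\qquad R_K(L)=\max_{0\ne u\perp\mathbf 1}\frac{\|u\|^2\,\|\Sigma u\|^2}{\langle u,\Sigma u\rangle^2}.$$

**Theorem 1.** *Let the graph be fixed, strongly connected and balanced. Let $K\ge0$ and $2\le m<N$. Then the flow (2) has a limit $x(\infty)$ that does not depend on $x(0)\in\mathcal X_K$, and*
$$\sup_{(H,z)\ \mathrm{admissible}}\frac{U(\bar x(\infty))}{U^\star}=R_K(L).$$
*If the graph is undirected, then $R_K(L)=1+\gamma_K(\lambda_2,\lambda_N)$.*

We have $R_K(L)=1$ exactly when every nonzero $u\perp\mathbf 1$ is an eigenvector of $\Sigma$, that is, when $L$ is a multiple of $\Pi$. This gives a converse to [5, Theorem 8] and extends that theorem to the other flow.

**Corollary 1.** *In the setting of Theorem 1, $\bar x(\infty)=y^\star$ for all admissible data if and only if the graph is complete with equal weights.*

**Remark 1.** For $K=0$, Theorem 1 also settles unbalanced strongly connected digraphs. Let $\pi$ be a positive left null vector of $L$. Then $\operatorname{diag}(\pi)L$ is balanced and gives the same equilibria as $L$. The convergence proof below applies with the squared norm $\sum_i\pi_i\|x_i\|^2$. The ratio is therefore $R_0(\operatorname{diag}(\pi)L)$.

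### 3.2 Auxiliary Lemmas

**Lemma 1.** *Let $L(t)\in\mathcal L(a,b)$ for all $t$. There is $\mu_0>0$, depending only on $H$, $K$ and $a$, such that any two trajectories of (2) in $\mathcal X_K$ satisfy*
$$\|x(t)-x'(t)\|\le e^{-\mu_0t}\|x(0)-x'(0)\| .$$
*All trajectories are bounded. If $L$ is constant, they converge to a unique equilibrium.*

*Proof.* Let $\tilde x=x-x'$. For $K>0$,
$$\tfrac12\tfrac{d}{dt}\|\tilde x\|^2\le-Ka\|\Pi\tilde x\|^2-\|Q\tilde x\|^2 .$$
For $K=0$ we have $Q\tilde x=0$ and $\frac12\frac d{dt}\|\tilde x\|^2\le-a\|\Pi\tilde x\|^2$. Since $\operatorname{rank}H=m$, the kernels of $\Pi$ and $Q$ meet only at zero. This proves the contraction. The other claims follow because (2) is an exponentially stable affine system on $\mathcal X_K$ with bounded coefficients. $\square$

The next lemma passes from scalar to vector node values. It follows from the min-max theorem of [15, 16], whose short proof we include.

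**Lemma 2.** *Every $n\in\mathbb R^{Nm}$ with $\Pi n=n$ satisfies $\|n\|^2\|\Sigma n\|^2\le R_K(L)\langle n,\Sigma n\rangle^2$.*

*Proof.* Choose $t\in\mathbb R$ to minimize the norm of $I-t\Sigma$ on $\mathbf 1^\perp$, and call the minimum $\ell$. Let $\mathcal E$ be the subspace on which this norm is attained.

The derivative $\partial_t\|u-t\Sigma u\|^2$ is a quadratic form in $u$. If it were definite on $\mathcal E$, then by compactness of the unit sphere a small change of $t$ would lower the norm. So it vanishes at some unit vector $u\in\mathcal E$. Our $t$ then minimizes $\|u-t\Sigma u\|$ for this $u$, which gives
$$\ell^2=1-\frac{\langle u,\Sigma u\rangle^2}{\|\Sigma u\|^2}\le1-\frac1{R_K(L)} .$$

Tensoring with $I_m$ preserves the spectral norm. Hence, for $\|n\|=1$,
$$1-\frac{\langle n,\Sigma n\rangle^2}{\|\Sigma n\|^2}\le\|n-t\Sigma n\|^2\le\ell^2 .\qquad\square$$

### 3.3 Proof of Theorem 1

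**Upper bound.** Lemma 1 gives the limit $x=x(\infty)$. For both flows, the equilibrium condition says that there is $\mu\in\mathbb R^N$ with
$$(Lx)_i=\mu_ih_i,\qquad z_i-h_i^{\mathsf T}x_i=K\mu_i .$$
Put $n=Lx$ and $\xi=z-H\bar x$. Then $\|n\|=\|\mu\|$. Balance gives $\Pi n=n$, that is, $H^{\mathsf T}\mu=0$. Since $x_i-\bar x=(L^\dagger n)_i$, we have $\xi_i=h_i^{\mathsf T}(\Sigma n)_i$. In matrix form,
$$\xi=(\Sigma\circ HH^{\mathsf T})\mu=z-H\bar x,\qquad H^{\mathsf T}\mu=0. \tag{4}$$

It follows that $0<\|\xi\|\le\|\Sigma n\|$ and
$$0<\langle n,\Sigma n\rangle=\langle\mu,\xi\rangle=\langle\mu,z-Hy^\star\rangle\le\|n\|\sqrt{U^\star}.$$
Lemma 2 now gives $\|\xi\|^2\le R_K(L)\,U^\star$.

**Sharpness.** Let $u\perp\mathbf 1$ be a unit vector attaining $R_K(L)$. Since $1\le m-1\le N-2$, we can choose $G\in\mathbb R^{N\times(m-1)}$ with orthonormal columns, orthogonal to $\mathbf 1$ and $u$, whose range contains $\Sigma u-\langle u,\Sigma u\rangle u$.

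Take $z=u$, and let $H_\epsilon$ be $[\,\epsilon G\ \ \mathbf 1\,]$ with its rows normalized. As $\epsilon\to0$,
$$H_\epsilon H_\epsilon^{\mathsf T}\to\mathbf 1\mathbf 1^{\mathsf T},\qquad H_\epsilon\operatorname{diag}(\epsilon^{-1}I_{m-1},1)\to X:=[\,G\ \ \mathbf 1\,].$$
Thus $U^\star\to1$, and the data are admissible for small $\epsilon$.

In the unknowns $\mu$ and $y=\operatorname{diag}(\epsilon I_{m-1},1)\bar x$, and with the constraint rescaled in the same way, the system (4) tends to
$$\Sigma\mu+Xy=u,\qquad X^{\mathsf T}\mu=0 .$$
This system is nonsingular. Indeed, a homogeneous solution has $\mu\perp\mathbf 1$ and $\langle\mu,\Sigma\mu\rangle=0$, so $\mu=0$ and then $y=0$. By the choice of $G$, its solution has $\mu=u/\langle u,\Sigma u\rangle$. Therefore
$$\|\xi\|^2\to\frac{\|\Sigma u\|^2}{\langle u,\Sigma u\rangle^2}=R_K(L).$$

**Undirected graphs.** Here $\Sigma$ is symmetric, with extreme eigenvalues $A=K+1/\lambda_2$ and $B=K+1/\lambda_N$ on $\mathbf 1^\perp$. By the Kantorovich inequality and its equality case [15], the maximum defining $R_K(L)$ is $(A+B)^2/(4AB)$. This equals $1+\gamma_K(\lambda_2,\lambda_N)$. $\square$

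## 4 Switching Graphs

In this section $\gamma=\gamma_K(a,b)$.

### 4.1 Upper and Lower Bounds

**Theorem 2.** *Let $K\ge0$ and $L(t)\in\mathcal L(a,b)$ for all $t$. For all admissible data and all $x(0)\in\mathcal X_K$, the flow (2) satisfies*
$$\limsup_{t\to\infty}U(\bar x(t))\le(1+\gamma)^{m-1}\,U^\star, \tag{5}$$
$$\limsup_{T\to\infty}\frac1T\int_0^TU(\bar x(t))\,dt\le(1+\gamma)\,U^\star. \tag{6}$$

The constant in (6) is sharp by Theorem 1. By convexity, it also bounds the asymptotic cost of the running mean $\frac1T\int_0^T\bar x\,dt$. The next theorem shows that (5) is sharp as well.

**Theorem 3.** *Let $K\ge0$, $0<a<b$, $m\ge2$ and $N=2^m$. There are $m-1$ isomorphic undirected weighted graphs with $\lambda_2=a$ and $\lambda_N=b$ that have the following property. For any $\delta>0$ and $T_0>0$, there are admissible data and a periodic schedule of these graphs, with dwell time at least $T_0$, such that*
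$$\limsup_{t\to\infty}U(\bar x(t))\ge\big((1+\gamma)^{m-1}-\delta\big)U^\star\qquad\text{for every }x(0)\in\mathcal X_K .$$

### 4.2 Discussion: The Exponent and the Gain

The intuition for the exponent is as follows. The average moves slowly along singular directions of $H$ with small singular values. After a switch, the error that the old graph left in a slow direction stays in place for a long time. The faster directions respond to it as if it were part of the inconsistency of the equation, so the new graph can multiply the cost by $1+\gamma$ again. Because the rows have unit length, the fastest direction contributes no further factor.

**Remark 2 (Choice of gain).** For $K>0$ we have $\gamma\le(2Ka)^{-2}$. Under the assumptions of Theorem 2, it follows that
$$K\ge\frac1{2a}\sqrt{\frac{m-1}{\varepsilon}}\quad\Longrightarrow\quad\limsup_{t\to\infty}\|H(\bar x(t)-y^\star)\|^2\le(e^\varepsilon-1)U^\star .$$
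For fixed $a<b$ and $\varepsilon$, Theorem 3 shows that a gain valid for all network sizes must grow like $\sqrt m$.

The individual nodes are close to the average, since
$$\tfrac12\tfrac d{dt}\|\Pi x\|^2\le-Ka\|\Pi x\|^2+\|\Pi x\|\sqrt{U(\bar x)}$$
gives $\limsup\|\Pi x\|^2\le(Ka)^{-2}\limsup U(\bar x)$. Unlike the threshold in [5, Theorem 7], this one does not depend on the data or the initial value, and it needs neither [A1] nor [A2] of that paper. That theorem does cover graphs that are only jointly connected, which ours does not.

### 4.3 Key Lemmas

We make three reductions for the proof of Theorem 2.

- By continuity of $\gamma$ in $b$, we may assume $a<b$.
- For $K>0$ we have $\gamma_K(a,b)=\gamma_1(Ka,Kb)$. Absorbing the gain into $L$, we may assume $K\in\{0,1\}$.
- Replacing $x_i$ by $x_i-y^\star$ and $z$ by $z-Hy^\star$, we may assume $H^{\mathsf T}z=0$. Then $\Pi r=Qr=r$ and $\|r\|^2=U^\star$.

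Let $d_1\le\dots\le d_m$ be the eigenvalues of $H^{\mathsf T}H/N$. They lie in $(0,1)$, and the unit rows give
$$d_1+\dots+d_m=1. \tag{7}$$

**Lemma 3.** *Along any trajectory there are bounded scalar functions $s_j,e_j,g_j$, for $1\le j\le(N-1)m$, and numbers $d_j\in\{0,1\}$, for $j>m$, with the following properties. The functions $s_j$ and $e_j$ are locally absolutely continuous, and*
$$s_j=e_j,\qquad\dot e_j=-d_jg_j\qquad(K=0), \tag{8}$$
$$\dot s_j=d_j(e_j-s_j),\qquad\dot e_j=-g_j+(1-d_j)(s_j-e_j)\qquad(K=1). \tag{9}$$
*Moreover,*
$$U(\bar x)=\sum_j(1-d_j)s_j^2,\qquad\sum_{d_j=0}s_j^2=U^\star, \tag{10}$$
$$\sum_j\sigma_j\le0,\qquad\text{where }\ \sigma_j=(g_j-ae_j)(g_j-be_j). \tag{11}$$

*Proof.* Let $o_1,\dots,o_m$ be orthonormal eigenvectors of $H^{\mathsf T}H/N$ for $d_1,\dots,d_m$. The vectors $u_k=\mathbf 1\otimes o_k/\sqrt N$ form an orthonormal basis of $\ker\Pi$, and $\langle u_k,Qu_l\rangle=d_k\delta_{kl}$.

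Put $c_k=\sqrt{d_k(1-d_k)}$ and $f_k=(d_ku_k-Qu_k)/c_k$. Since $Q$ is an orthogonal projection, the $f_k$ are orthonormal, lie in the range of $\Pi$, and satisfy
$$Qu_k=d_ku_k-c_kf_k,\qquad Qf_k=-c_ku_k+(1-d_k)f_k. \tag{12}$$
The orthogonal complement of all the $u_k$ and $f_k$ is invariant under $Q$ and contains $r$. Choose an orthonormal basis $(f_j)_{j>m}$ of it with $Qf_j=(1-d_j)f_j$ and $d_j\in\{0,1\}$.

Define $e_j=\langle x,f_j\rangle$ and $g_j=\langle L(t)x,f_j\rangle$. These are the coordinates of $\Pi x$ and $L(t)\Pi x$ in an orthonormal basis of the range of $\Pi$, so (11) follows from (1). Define $s_j$ as follows.

- For $k\le m$, let $s_k=\sqrt{d_k/(1-d_k)}\,\langle x,u_k\rangle$.
- If $d_j=0$, let $s_j=\langle r,f_j\rangle$.
- If $d_j=1$, let $s_j=e_j$ when $K=0$, and let $s_j$ be any solution of $\dot s_j=e_j-s_j$ when $K=1$.

For $K=0$, the constraint $Qx=r$ and (12) give $s_j=e_j$ for all $j$. The differential equations follow by pairing (2) with $u_k$ and $f_j$, using (12) and $L(t)x\perp u_k$.

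Finally, $U(\bar x)=\|r\|^2+\sum_{k\le m}d_k\langle x,u_k\rangle^2$, and $r$ lies in the span of the $f_j$ with $d_j=0$. This gives (10). Boundedness follows from Lemma 1. $\square$

For $0<\tau<1$, we separate the modes slower than $\tau$ from the rest by setting
$$S_\tau=\sum_{d_j<\tau}(1-d_j)s_j^2,\qquad Y_\tau=\sum_{d_j\ge\tau}\frac{s_j^2}{d_j}.$$
The following lemma is proved in the Appendix.

**Lemma 4.** *For both flows:*

*(i) $\ \tau(1-\tau)\limsup_{t\to\infty}Y_\tau\le\gamma\limsup_{t\to\infty}S_\tau\ $ for every $\tau\in(0,1)$;*

*(ii) $\ \limsup_{T\to\infty}\frac1T\int_0^T\sum_{d_j>0}s_j^2\,dt\le\gamma U^\star$.*

### 4.4 Proofs of Statements

#### 4.4.1 Proof of Theorem 2

Inequality (6) follows from (10) and Lemma 4(ii).

For (5), set $W_k=d_k(1-d_k)Y_{d_k}$ for $1\le k\le m-1$. Keep only the terms $j=k$ and $j=m$ of $Y_{d_k}$, and note that $1-d_k\ge d_m$ by (7). This gives
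$$W_k\ge(1-d_k)s_k^2+d_ks_m^2 .$$
Since $\sum_{k<m}d_k=1-d_m$, we obtain from (10) that
$$S_{d_k}\le U^\star+\sum_{l<k}W_l,\qquad U(\bar x)\le U^\star+\sum_{l<m}W_l .$$

Let $M_k=U^\star+\sum_{l\le k}\limsup W_l$, so that $M_0=U^\star$. Lemma 4(i) with $\tau=d_k$ gives $\limsup W_k\le\gamma M_{k-1}$. Hence $M_k\le(1+\gamma)M_{k-1}$, and
$$\limsup U(\bar x)\le M_{m-1}\le(1+\gamma)^{m-1}U^\star.\qquad\square$$

#### 4.4.2 Proof of Theorem 3

The reductions of Section 4.3 are not used here.

**Step 1: The graphs.** Label the nodes by $\{0,1\}^m$, so that $\mathbb R^N=(\mathbb R^2)^{\otimes m}$. Let $J$ swap the two coordinates of $\mathbb R^2$, and let $J_k$ apply $J$ to the $k$-th factor. For $1\le k\le m-1$, define
$$L_k=a\Pi+\tfrac{b-a}2(I-J_k).$$
This is the Laplacian of a complete graph with extra weight on one perfect matching. The graphs are isomorphic, and their nonzero eigenvalues are $a$ and $b$.

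On $\mathbf 1^\perp$, the matrix $\Sigma_k=K\Pi+L_k^\dagger$ is a positive multiple of $I+\rho J_k$, where
$$\rho=\frac{1/a-1/b}{2K+1/a+1/b}\in(0,1),\qquad\frac1{1-\rho^2}=1+\gamma .$$
Choose a unit vector $\phi\in\mathbb R^2$ with $\langle\phi,J\phi\rangle=-\rho$, and put $\psi=(\phi+\rho J\phi)/(1-\rho^2)$. Then $\psi-\phi\perp\phi$ and $\|\psi\|^2=1+\gamma$. With $\chi=(1,-1)/\sqrt2$, define
$$p_k=\psi^{\otimes k}\otimes\phi^{\otimes(m-1-k)}\otimes\chi\quad(0\le k\le m-1),\qquad q_k=p_k-p_{k-1}\quad(1\le k\le m-1).$$

The vectors $\mathbf 1,p_0,q_1,\dots,q_{m-1}$ are nonzero and mutually orthogonal, and $\|p_k\|^2=(1+\gamma)^k$. Also, $\Sigma_kp_{k-1}$ is a positive multiple of $p_k$. Hence $\Sigma_k^{-1}p_k$ is orthogonal to $q_k,\dots,q_{m-1}$. Writing $E_k(p)=\langle p,\Sigma_k^{-1}p\rangle$ for $p\perp\mathbf 1$, we conclude that
$$p_k\text{ is the unique minimizer of }E_k\text{ on }p_{k-1}+\operatorname{span}(q_k,\dots,q_{m-1}). \tag{13}$$

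For $K=0$ we have $E_k(p)=\langle p,L_kp\rangle$. For $K>0$, diagonalizing $L_k$ gives
$$E_k(p)=\min_{e\perp\mathbf 1}\big\{\langle e,L_ke\rangle+K^{-1}\|p-e\|^2\big\}. \tag{14}$$

**Step 2: The data.** All asymptotic notation below refers to $\epsilon\to0$. Put $\epsilon_l=\epsilon^{m-l}$ and $X=[\,-q_1\ \cdots\ -q_{m-1}\ \ \mathbf 1\,]$. Take
$$z=p_0,\qquad H=\Lambda X\operatorname{diag}(\epsilon_1,\dots,\epsilon_m),$$
where the positive diagonal matrix $\Lambda$ normalizes the rows. Then $\Lambda\to I$, every $h_i$ tends to the last coordinate vector, and $U^\star\to1$. The data are admissible for small $\epsilon$.

For a state $x$, let $\zeta_l(x)$ be $\epsilon_l$ times the $l$-th coordinate of $\bar x$, and put $p(x)=p_0+\sum_{l<m}\zeta_l(x)q_l$. Whenever $\zeta(x)$ is bounded,
$$z-H\bar x=p(x)-\zeta_m(x)\mathbf 1+o(1). \tag{15}$$

On $\mathcal X_K$ define
$$F_k(x)=\langle x,L_kx\rangle+K^{-1}\sum_i(z_i-h_i^{\mathsf T}x_i)^2,$$
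omitting the second term if $K=0$. We need two facts.

**(A)** *If $F_k(x)=O(1)$, then $\Pi x$ and $\zeta(x)$ are bounded, and $F_k(x)\ge E_k(p(x))-o(1)$.*

Indeed, $\Pi x$ and the local residuals $z_i-h_i^{\mathsf T}x_i$ are bounded. So $H\bar x=\Lambda X\zeta(x)$ is bounded, and hence so is $\zeta(x)$. Let $e\perp\mathbf 1$ collect the last coordinates of the vectors $x_i-\bar x$. Then $\langle x,L_kx\rangle\ge\langle e,L_ke\rangle$. By (15), applying $\Pi$ to the vector of local residuals gives $p(x)-e+o(1)$. For $K=0$ this vector is zero, which proves the claim. For $K>0$ the claim follows from (14).

**(B)** *If $y\in\mathbb R^m$ depends on $\epsilon$ and $z-Hy\to p_k$, then there is $x'\in\mathcal X_K$ with $\|x'-\mathbf 1\otimes y\|=O(1)$ and $F_k(x')\to E_k(p_k)$.*

For $K=0$, take $x_i'=P_i(y)$. For $K>0$, take $x_i'=y+e_ih_i$, where $e$ attains the minimum in (14) for $p=p_k$.

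**Step 3: One pass through the graphs.** On graph $k$, the flow is the gradient flow on $\mathcal X_K$ of a constant multiple of the nonnegative convex function $F_k$. So $F_k$ does not increase, and for every $x'\in\mathcal X_K$,
$$\|x(T)-x(0)\|^2\le CT\,F_k(x(0)),\qquad F_k(x(T))\le F_k(x')+\frac{C\|x(0)-x'\|^2}{T}, \tag{16}$$
where $C$ depends only on $K$. The first inequality follows from the energy identity and Cauchy–Schwarz. The second follows by integrating $\frac d{dt}\|x-x'\|^2$ and using convexity.

Let $x^1$ be the equilibrium for graph 1, which minimizes $F_1$. For $k=2,\dots,m-1$, obtain $x^k$ by running graph $k$ from $x^{k-1}$ for the time $T_k=1/(\epsilon\,\epsilon_k^2)$. We claim that
$$F_k(x^k)=O(1),\qquad p(x^k)\to p_k. \tag{17}$$

For $k=1$, fact (B) with $y=(1/\epsilon_1,0,\dots,0)$ gives $F_1(x^1)\le E_1(p_1)+o(1)$. Then (A) and (13) give (17).

Now assume (17) for $k-1$. Since $F_k\le(b/a)F_{k-1}$, we have $F_k(x^k)\le F_k(x^{k-1})=O(1)$. For $l<k$, the first inequality in (16) gives
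$$|\zeta_l(x^k)-\zeta_l(x^{k-1})|=O(\epsilon_l\sqrt{T_k})=O(\sqrt\epsilon).$$
Thus every limit point of $p(x^k)$ lies in the affine space in (13).

Let $y$ agree with $\bar x^{k-1}$ in its first $k-1$ coordinates, have $k$-th coordinate $1/\epsilon_k$, and be zero elsewhere. Then $z-Hy\to p_k$. Let $x'$ be the state given by (B). Both $\Pi x^{k-1}$ and $\zeta(x^{k-1})$ are bounded, and $\epsilon_l\ge\epsilon_k$ for $l\ge k$. Hence $\|x^{k-1}-x'\|=O(1/\epsilon_k)$. The second inequality in (16) yields
$$F_k(x^k)\le F_k(x')+O(\epsilon)=E_k(p_k)+o(1).$$
Now (A) and (13) prove (17) for $k$.

By (15) and (17), $U(\bar x^{m-1})\ge\|p_{m-1}\|^2-o(1)$. We may therefore fix $\epsilon$ so that $T_2,\dots,T_{m-1}\ge T_0$ and
$$U(\bar x^{m-1})>\big((1+\gamma)^{m-1}-\delta\big)U^\star .$$

**Step 4: The periodic schedule.** Run the graphs $1,\dots,m-1$ cyclically for the times $T_1,\dots,T_{m-1}$, where $T_1\ge T_0$ is still to be chosen. Start from any initial value. Let $D_n$ be the distance of the state from $x^1$ at the end of the $n$-th use of graph 1.

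By Lemma 1, the state at the end of that period is within $D_n$ of $x^{m-1}$, and
$$D_{n+1}\le e^{-\mu_0T_1}\big(D_n+\|x^{m-1}-x^1\|\big).$$
Hence $\limsup D_n\le\|x^{m-1}-x^1\|/(e^{\mu_0T_1}-1)$. This bound does not depend on the initial value and tends to zero as $T_1\to\infty$. Continuity of $U$ completes the proof. $\square$

## 5 Examples

**Example 1.** The undirected four-cycle with unit weights, used in [5, Example 3], has $\lambda_2=2$ and $\lambda_N=4$. Its worst-case relative excess cost is
$$\gamma_K(2,4)=\frac1{8(1+2K)(1+4K)} .$$
This equals $1/8$ for the "projection consensus" flow, $1/120$ for $K=1$, and $1/1848$ for $K=5$.

**Example 2.** A connected non-bipartite Ramanujan graph of degree $D\ge3$ has its nonzero Laplacian eigenvalues within $2\sqrt{D-1}$ of $D$ [19]. For both flows and all admissible data, Theorem 1 gives
$$\|H\bar x(\infty)-z\|\le\frac D{D-2}\,\|Hy^\star-z\| .$$
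The factor does not depend on the number of nodes, the number of unknowns, or the conditioning of $H$.

**Example 3.** Take $K=0$, $a=1$ and $b=9$. On each graph $L_k$ of Theorem 3, the limiting residual norm is at most $5/3$ times the optimal one. Switching among these graphs raises the worst-case factor to $(5/3)^{m-1}$. The running mean of $\bar x$ keeps the asymptotic bound $5/3$.

## 6 Conclusions

For equations with unit rows and full column rank, we found the exact worst-case least squares ratio of the network average for both flows of [5]. On a fixed, strongly connected, balanced graph it is $R_K(L)$. Over all network sizes and all switching signals in $\mathcal L(a,b)$, it is $(1+\gamma_K(a,b))^{m-1}$, and time averaging removes the exponent.

The switching lower bound uses $2^m$ nodes and ill-conditioned matrices. We have not determined the smallest network on which it holds, or the exact ratio for graphs that are only jointly connected.

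## Appendix

Put $c=(a+b)/2$ and $\Delta=(b-a)/2$, so that $c^2-ab=\Delta^2$ and
$$\sigma_j=g_j^2-2cg_je_j+ab\,e_j^2 .$$
Write $\partial=d/dt$. We use the following consequence of Grönwall's inequality: if $\nu>0$ and $(\partial+\nu)V\le\varphi$, then $\nu\limsup V\le\limsup\varphi$.

### A. Proof of Lemma 4 for the "Projection Consensus" Flow

Here $ab\gamma=\Delta^2$. By (8),
$$\sigma_j\ge c\,\partial(s_j^2/d_j)+ab\,s_j^2\quad\text{if }d_j>0,\qquad\quad\sigma_j\ge-\Delta^2s_j^2\quad\text{for all }j. \tag{18}$$
Use the first bound when $d_j\ge\tau$ and the second when $d_j<\tau$. Then (11) gives
$$c\,\dot Y_\tau+ab\,\tau Y_\tau\le\Delta^2\sum_{d_j<\tau}s_j^2\le\frac{ab\,\gamma}{1-\tau}S_\tau ,$$
which proves (i).

For (ii), use the first bound in (18) when $d_j>0$ and the second when $d_j=0$. With (10) and (11), this gives
$$\dot\Phi+ab\sum_{d_j>0}s_j^2\le ab\,\gamma\,U^\star \tag{19}$$
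for a bounded function $\Phi$. Integrating over $[0,T]$ proves (ii). $\square$

### B. Proof of Lemma 4 for the "Consensus + Projection" Flow

Here $K=1$ and $ab\gamma=\Delta^2/((1+a)(1+b))$. Put $\theta=ab/c$, and note that $\theta\le2a$.

The polynomial $p^2-(1+\theta)p+\theta\tau$ is positive at $0$ and negative at $1$ and at $\theta$. Its roots $\nu<\nu'$ are therefore positive, with $\nu'>\max(1,\theta)$. Hence
$$\nu+\nu'=1+\theta,\qquad\nu\nu'=\theta\tau,\qquad0<\nu\le\tau\min(1,\theta). \tag{20}$$
We estimate each $\sigma_j$ separately and drop the index $j$.

**Modes with $d\ge\tau$.** Let $v=e-s$ and $y=s^2/d$. By (9), $\dot s=dv$ and $g=-\dot v-v$. Therefore
$$\sigma=\big(\dot v+(1+a)v+as\big)\big(\dot v+(1+b)v+bs\big).$$
Also $\dot y=2sv$ and $\ddot y=2dv^2+2s\dot v$. Expanding the product gives the identity
$$\sigma=\dot v^2+(1+c)\,\partial(v^2)+\big(1+ab+2c(1-d)\big)v^2+c\big(\ddot y+(1+\theta)\dot y\big)+ab\,s^2, \tag{21}$$
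which is valid for every $d>0$.

We have $ab\,s^2=c\theta dy\ge c\theta\tau y$. By (20), we also have $1+ab=1+c\theta\ge(1+c)\nu$. It follows that
$$\sigma\ge(\partial+\nu)\Big[(1+c)v^2+c(\dot y+\nu'y)\Big]. \tag{22}$$

**Modes with $d<\tau$.** Put $\eta=1-d$ and $\beta=\eta-\nu/2$. For $\lambda\in\{a,b\}$ we claim that
$$\beta+\lambda\ge(1+\lambda)\Big(1-\frac{d+\tau}2\Big)\ge(1+\lambda)\sqrt{\eta(1-\tau)}>0. \tag{23}$$
The first inequality is equivalent to $\nu\le(\tau-d)+\lambda(\tau+d)$. The right side is affine in $d\in[0,\tau]$. Its endpoint values are $(1+\lambda)\tau$ and $2\lambda\tau$, and both are at least $\nu$ by (20) and $\theta\le 2a$. The second inequality in (23) is the arithmetic–geometric mean inequality.

Set $\omega=\Delta^2/(\beta+c)>0$. By (9), $(\partial+\nu)(e^2)=2e(-g+\eta s-\beta e)$. Hence
$$\sigma-\omega(\partial+\nu)(e^2)=\big(g-(c-\omega)e\big)^2+\frac{\omega^2(\beta+a)(\beta+b)}{\Delta^2}\,e^2-2\omega\eta se .$$
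Minimizing the right side over $g$ and $e$ gives
$$\sigma\ge\omega(\partial+\nu)(e^2)-\frac{\Delta^2\eta^2s^2}{(\beta+a)(\beta+b)}. \tag{24}$$
With (23), this becomes
$$\sigma\ge\omega(\partial+\nu)(e^2)-\frac{ab\,\gamma}{1-\tau}(1-d)s^2. \tag{25}$$

**Summation.** Define
$$V=c(\dot Y_\tau+\nu'Y_\tau)+(1+c)\sum_{d_j\ge\tau}v_j^2+\sum_{d_j<\tau}\omega_je_j^2 .$$
This function is locally absolutely continuous, because $\dot Y_\tau=2\sum_{d_j\ge\tau}s_jv_j$. By (11), (22) and (25),
$$(\partial+\nu)V\le\frac{ab\,\gamma}{1-\tau}S_\tau .$$
By the definition of $V$, we also have $c(\partial+\nu')Y_\tau\le V$. Two applications of the Grönwall bound give
$$c\nu\nu'\limsup Y_\tau\le\frac{ab\,\gamma}{1-\tau}\limsup S_\tau .$$
Since $c\nu\nu'=ab\,\tau$, this proves (i).

For (ii), identity (21) shows that $\sigma_j\ge\dot\Phi_j+ab\,s_j^2$ whenever $d_j>0$, with $\Phi_j$ bounded. When $d_j=0$, the computation leading to (24) applies with $\nu=0$ and $\eta=\beta=1$. It gives $\sigma_j\ge\omega\,\partial(e_j^2)-ab\gamma s_j^2$. Summing yields (19) again, and (ii) follows. $\square$
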